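# The Limit of Explaining Network Pruning Through a Probabilistic Latent Space: An $n^{2/5}$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to analyze pruning is to project a layer and its pruned version to two latent distributions, and to bound the change in performance by their Kullback–Leibler (KL) divergence. Mozafarinia and Yasaei Sekeh introduced this framework and asked whether some latent distribution explains pruning better than the Euclidean distance between the weights. We measure a projection by its *slack*, the factor by which its bound can overstate the worst-case performance difference. For an $n\times n$ layer, the Euclidean distance has slack $\sqrt n$, and no Gaussian or Student-t distribution centered at the weights does better. We prove that with nonlinear projections the optimal slack is $\Theta(n^{2/5})$, both for layers quantized to a bounded number of bits and for a random Gaussian layer. An explicit Gaussian latent space attains this rate. The matching lower bound covers Gaussian and Student-t spaces with a fixed scale matrix and an arbitrary nonlinear center, as well as all spaces with bounded likelihood ratios. For class logits, the optimal slack is $\Theta(n^{1/4})$.

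## 1 Introduction

Pruning replaces the weight matrix $\omega$ of a layer by $\widetilde\omega=m\odot\omega$, where $m$ is a binary mask. Mozafarinia and Yasaei Sekeh [1] study it through two notions of closeness. The layers have *analogous projected patterns* (AP2) if $\|\mathcal P(\omega)-\mathcal P(\widetilde\omega)\|_2^2$ is small for a projection map $\mathcal P$. They have *analogous-in-probability projected patterns* (AP3) if $KL(P_\omega\|P_{\widetilde\omega})$ is small for a family of latent distributions $P_\omega$.

Lemma 3.1 and Corollary 3.2 of [1] bound the performance difference (PD) by a quantity of order $\sqrt{KL}$. The experiments there use the identity projection, and Gaussian and Student-t distributions centered at the weights. Sections 5.1 and 5.4 of [1] leave open whether another covariance or another distribution would explain PD better. We formulate this as a worst-case question and determine how large the improvement can be.

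*Core idea.* Pruning only removes weights, so the energy (the sum of squared weights) of each row and column can only fall. The energies therefore record a pruning without cancellation, and they detect a change of size at most $\tau$ with slack about $(n\tau)^{1/4}$. A change much larger than $\tau$ must move the part of the spectrum above $\tau$. That part has low rank and detects the change with slack about $n/\tau$. The two costs balance at $\tau=n^{3/5}$, where both equal $n^{2/5}$.

*Why can no projection do better?* We construct a layer in which a harmful pruning of one block is hidden among harmless prunings spread over all blocks. A Fourier argument shows that no map into a Hilbert space separates the two kinds.

**Main Contributions.** (1) We construct a Gaussian latent space with slack $O(n^{2/5})$ on a class that contains quantized layers and typical Gaussian layers (Theorem 3.3). To our knowledge, the best factor previously available was $\sqrt n$. (2) We prove a matching lower bound, with no logarithmic loss. It holds on the masks of one explicit sign matrix (Theorem 3.6), and on the masks of a random Gaussian matrix even when the projection is tailored to that matrix (Theorem 3.7). (3) We show that the gain disappears if the latent center is linear in the weights or if the weights may change freely, and we find the optimal rate for class logits (Section 5).

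**Notations.** Layers are real $n\times n$ matrices with $n\ge2$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. The norm of any Hilbert space is $\|\cdot\|_2$. The set of masked copies of $W$ is $\mathcal M(W)$. We abbreviate $KL(P_\omega\|P_{\widetilde\omega})$ to $KL(\omega,\widetilde\omega)$.

## 2 Problem Formulation

Let $\phi(X)$ be the input of the layer, with $\|\phi(X)\|_2\le1$. Let $L(u,Y)$ be the loss as a function of the layer's output $u$, with all later layers included, and assume that it is 1-Lipschitz in $u$. The PD is
$$\big|\mathbb E\,L(\omega\phi(X),Y)-\mathbb E\,L(\widetilde\omega\phi(X),Y)\big|.$$
A projection sees only the weights, so we compare it with the largest PD that the weights allow.

**Definition 2.1.** *Worst-case PD.* A *pruning pair* is a pair $(\omega,\widetilde\omega)$ with $\widetilde\omega\in\mathcal M(\omega)$. Its worst-case PD is $\Delta(\omega,\widetilde\omega)=\|\omega-\widetilde\omega\|$.

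The PD never exceeds $\Delta$. Equality holds for the correlation loss $-Y\cdot u$ of [1] when $(Y,\phi(X))$ is a top singular pair of $\omega-\widetilde\omega$. The same quantity governs exactly trained layers: for the squared loss and labels $Y=\omega\phi(X)$, the largest PD is $\Delta^2$. The matrix $\omega$ may already contain zeros, as in iterative pruning.

**Definition 2.2.** *Slack.* Let $\mathcal W$ be a class of layers closed under masking. The slack of a projection $\omega\mapsto P_\omega$ on $\mathcal W$ is the infimum of all $K$ for which some $C>0$ satisfies
$$\Delta(\omega,\widetilde\omega)\le C\sqrt{KL(\omega,\widetilde\omega)}\le K\,\Delta(\omega,\widetilde\omega)\tag{1}$$
for all pruning pairs in $\mathcal W$.

**Definition 2.3.** *Euclidean projections.* A projection is *$\kappa$-Euclidean* if there is a map $f$ into a Hilbert space such that, for all pruning pairs,
$$\|f(\omega)-f(\widetilde\omega)\|_2^2\le KL(\omega,\widetilde\omega)\le\kappa\|f(\omega)-f(\widetilde\omega)\|_2^2 .$$

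**Example – Gaussian Projection.** For any map $f$ into $\ell_2$, let $P_\omega$ have independent Gaussian coordinates of variance $1/2$ and mean $f(\omega)$. Then $KL=\|f(\omega)-f(\widetilde\omega)\|_2^2$. On a finite class, finitely many coordinates suffice. Thus AP2 with an arbitrary projection map is 1-Euclidean. The identity map has slack at most $\sqrt n$, since $\|B\|\le\|B\|_F\le\sqrt n\|B\|$.

The next lemma collects standard facts.

**Lemma 2.4.**

(a) *A Gaussian or Student-t family with a fixed scale matrix, fixed degrees of freedom and an arbitrary center $\mu(\omega)$ is 1-Euclidean. Its KL divergence is an increasing function of the Mahalanobis distance between the centers.*

(b) *A family with $\log(dP_\omega/dP_{\widetilde\omega})\le\Lambda$ for all pruning pairs is $(2+\Lambda)$-Euclidean.*

Our upper bound requires that the very small weights do not cluster.

**Definition 2.5.** *Spread layers.* Let $N_s(\omega)$ be the 0/1 matrix marking the entries with $0<|\omega_{ij}|\le s$. For $\Gamma\ge1$, the class $\mathcal W_n(\Gamma)$ consists of the layers with $\|\omega\|_F\le\Gamma n$ and
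$$u^TN_s(\omega)v\le s\|u\|_1\|v\|_1+4\sqrt n\,\|u\|_2\|v\|_2\tag{2}$$
for all $s\in\{2^k:k\in\mathbb Z\}$ and all nonnegative vectors $u,v$.

This class is closed under masking. Rescaling a whole class does not change the optimal slack, so the unit in which weights are measured is immaterial.

**Lemma 2.6.** *Every integer matrix with $\|\omega\|_F\le\Gamma n$ lies in $\mathcal W_n(\Gamma)$. A matrix with independent $N(0,1)$ entries lies in $\mathcal W_n(2)$ with probability tending to one.*

We use three published results.

- **Schoenberg [2].** For every $d$ there is a map $J:\mathbb R^d\to\ell_2$ with $\|J(x)-J(y)\|_2^2=\|x-y\|_2$. Also, every finite-valued nonnegative mixture of the kernels $1-e^{-a\|x-y\|_2^2}$, $a>0$, is a squared Hilbert distance.
- **Cai, Candès and Shen [3, Theorem 2.1].** The map $S_\tau$ that replaces each singular value $\sigma$ by $(\sigma-\tau)_+$ is the proximal map of $\tau\|\cdot\|_*$.
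- **Bandeira and van Handel [4, Corollary 3.3].** Suppose that $|B_{ij}|\le1$ and that all rows and columns of $B$ have length at most $\sigma$. If $\eta$ has independent centered sub-Gaussian entries, then $\mathbb E\|B\odot\eta\|\le C(\sigma+\sqrt{\log n})$, where $C$ depends only on the sub-Gaussian constants.

## 3 Theoretical Analysis

We state the upper bound first and the lower bound second. Complete proofs are in Appendix A.

### 3.1 Performance Difference Bounds

Let $\rho(\omega)\in\mathbb R^{2n}$ list the row energies $\sum_j\omega_{ij}^2$ and the column energies $\sum_i\omega_{ij}^2$. For a pruning pair, $\widetilde\omega$ and $\omega-\widetilde\omega$ have disjoint supports, so
$$\rho(\omega)-\rho(\widetilde\omega)=\rho(\omega-\widetilde\omega).\tag{3}$$

**Lemma 3.1.** *For a pruning pair in $\mathcal W_n(\Gamma)$, put $R=\|\rho(\omega)-\rho(\widetilde\omega)\|_2$. Then*
$$R\le\sqrt{2n}\,\Delta^2\qquad\text{and}\qquad\Delta^4\le128\,(6\Delta+32\sqrt n)\,R^2 .$$

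**Lemma 3.2.** *If $\|\omega\|_F,\|\widetilde\omega\|_F\le\Gamma n$ and $\tau>0$, then*
$$\Delta-2\tau\le\|S_\tau(\omega)-S_\tau(\widetilde\omega)\|_F\le\frac{\sqrt2\,\Gamma n}{\tau}\,\Delta .$$

**Theorem 3.3.** *Let $\tau=\Gamma^{4/5}n^{3/5}$. There is a Gaussian projection with fixed covariance whose divergence is*
$$KL(\omega,\widetilde\omega)=85\sqrt\tau\,\|\rho(\omega)-\rho(\widetilde\omega)\|_2+4\|S_\tau(\omega)-S_\tau(\widetilde\omega)\|_F^2 .\tag{4}$$
*Every pruning pair in $\mathcal W_n(\Gamma)$ satisfies*
$$\Delta\le\sqrt{KL}\le12\,\Gamma^{1/5}n^{2/5}\,\Delta .$$

The theorem is a statement about the growth rate. With the constant 12, it improves on $\sqrt n$ only for very large $n$.

### 3.2 Can Another Latent Space Explain More?

For a map $\Phi$ from a finite abelian group into a Hilbert space and a random shift $\zeta$, put
$$\mathcal D(\zeta)=\mathbb E\|\Phi(z+\zeta)-\Phi(z)\|_2^2,$$
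where $z$ is uniform on the group and independent of $\zeta$.

**Lemma 3.4.** *Let $r\ge2$ be a power of two and let $n\ge2r^5$. There are an explicit matrix $W\in\{\pm1\}^{n\times n}$, a finite abelian group $\mathbb G$, a map $z\mapsto\omega(z)$ from $\mathbb G$ to $\mathcal M(W)$, and random shifts $\zeta_0,\zeta_1,\zeta_2$ with the following properties.*

(i) *For $\nu=1,2$, the layers $\omega(z)$ and $\omega(z+\zeta_\nu)$ always have a common masked copy within spectral distance $\sqrt2\,r$ of both.*

(ii) *With probability at least $1/8$, $(\omega(z),\omega(z+\zeta_0))$ is a pruning pair with $\Delta\ge r^3/2$ whose difference is supported in an $r^3\times2r^3$ block.*

**Lemma 3.5.** *For these shifts and every $\Phi$,*
$$\mathcal D(\zeta_0)\le\tfrac{32}{3}\big(\mathcal D(\zeta_1)+\mathcal D(\zeta_2)\big).$$

**Proof sketch of Lemmas 3.4 and 3.5.** The layer has $r^4$ blocks. In each block, one counter controls how many weights survive, and $r^2$ further counters control how strongly groups of rows align with a common direction. The shifts $\zeta_1$ and $\zeta_2$ advance many counters by one step. The resulting changes are built from orthogonal rows, so they are harmless. The shift $\zeta_0$ moves all counters of one block halfway around their cycle. The change in alignment makes this move harmful, and the simultaneous drop in density makes it a pruning. Lemma 3.5 is checked one Fourier character at a time.

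**Theorem 3.6.** *For every $n\ge64$ there is an explicit sign matrix $W$ with the following property. For every $\kappa$-Euclidean projection on $\mathcal M(W)$, there are pruning pairs $\pi_1,\pi_2$ with*
$$\Delta(\pi_2)\ge\frac{n^{2/5}}{15}\,\Delta(\pi_1)>0\qquad\text{and}\qquad KL(\pi_2)\le700\,\kappa\,KL(\pi_1).$$
*In particular, the slack is at least $n^{2/5}/(400\sqrt\kappa)$.*

The square root in (1) is not essential. Suppose that $\Delta\le g(KL)\le K\Delta$ for an increasing function $g$ with $g(2\epsilon)\le A\,g(\epsilon)$, such as a power or a nonnegative concave function. The same two pairs give $K\ge A^{-\lceil\log_2(700\kappa)\rceil}n^{2/5}/15$.

The obstruction is also present in a typical layer.

**Theorem 3.7.** *Let $G$ have independent $N(0,1)$ entries. There is an absolute constant $c_0>0$ such that, with probability tending to one, every $\kappa$-Euclidean projection on $\mathcal M(G)$ has slack at least $c_0n^{2/5}/\sqrt\kappa$. The projection may depend on $G$.*

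Together with Lemma 2.6 and Theorem 3.3, these bounds show that for fixed $\kappa$ the optimal slack is $\Theta(n^{2/5})$ on each of three classes: $\mathcal W_n(\Gamma)$ for fixed $\Gamma$, the layers with entries in $\{-Q,\dots,Q\}$ for fixed $Q\ge1$, and the masks of a typical Gaussian layer.

## 4 Related Work

Our question comes from [1]; the slack is our formalization of it. Park et al. [5] and Lee et al. [6] interpret magnitude pruning as minimizing the Frobenius norm, a relaxation of the worst-case output distortion $\Delta$. This relaxation has slack $\sqrt n$. Other proposals measure pruning by $\ell_1$ distortion [7], path metrics [8] or Fisher information distances [9]. Zhang [10] shows that several specific pruning statistics cannot determine which of two masks is better. Our lower bound is quantitative and covers all maps of the weights into a Hilbert space.

The closest mathematical work concerns metric embeddings. It is classical that the spectral norm has Euclidean distortion $\sqrt n$ when all pairs of matrices count. Theorem 3.3 shows that this obstruction does not survive the restriction to pruning pairs of spread layers.

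Proving nonembeddability by a quadratic inequality goes back to Enflo [11]. Comparing half-period shifts with unit steps on a discrete torus is the metric cotype method of Mendel and Naor [12], and Lemma 3.5 is an inequality of that kind. They show that the $\ell_\infty$ grid $\{0,\dots,m\}^k$ has Euclidean distortion $\Omega(\min\{\sqrt k,m\})$. Placing such a grid on $k$ diagonal blocks allows $m=n/k$, so that route gives at most $n^{1/3}$. The exponent $2/5$ comes from the two kinds of counters in Lemma 3.4.

The splitting of entries in the proof of Lemma 3.1 is in the spirit of the Kahn–Szemerédi argument [13]. The comparison between KL divergence and Hellinger distance in Lemma 2.4(b) is known; see [14, 15].

## 5 Comparing Latent Distributions

### 5.1 Gaussian and Student-t Distributions Centered at the Weights

The next statement covers the latent families tested in [1], including non-diagonal covariances and the averaging of weights into groups.

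**Proposition 5.1.** *Let $P_\omega$ be as in Lemma 2.4(a), with a center that is linear in $\omega$. If an increasing function $g$ satisfies $\Delta\le g(KL)\le K\Delta$ on all pruning pairs with entries in $\{0,\pm1\}$, then $K\ge\sqrt n$.*

Among these families, AP2 with the identity map is therefore exactly optimal.

### 5.2 Other Distributions

By Theorem 3.6 and Lemma 2.4(b), any family with slack $n^{2/5-\epsilon}$ on $\mathcal M(W)$ must have likelihood ratios as large as $\exp(\Omega(n^{2\epsilon}))$.

Some restriction on the family is necessary. On a finite class $\mathcal W$, take $P_\omega(z)\propto\exp(-T\|\omega-z\|^2)$ for $z\in\mathcal W$. Then $KL/T\to\Delta^2$ as $T\to\infty$, so the slack tends to one. This family simply stores every value of $\Delta$ in the probability of a rare event.

### 5.3 Comparing AP2 and AP3

For the last layer of a classifier, it is natural to assume that the loss is 1-Lipschitz in the $\ell_\infty$ norm of the logits. The worst-case PD is then $\Delta_{\rm row}$, the largest row length of $\omega-\widetilde\omega$. It is attained by the correlation loss with one-hot labels.

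**Proposition 5.2.**

(a) *With $\Delta_{\rm row}$ in place of $\Delta$, a Gaussian projection has slack at most $n^{1/4}$ on all real layers. Every $\kappa$-Euclidean projection has slack $\Omega(n^{1/4}/\sqrt\kappa)$, already on 0/1 layers.*

(b) *Suppose that (1) and Definition 2.3 are required for all pairs of sign matrices, as they would be under unrestricted fine-tuning. Then $K\ge\frac12\sqrt{n/\kappa}$.*

The lower bound in (a) is a direct use of metric cotype, and (b) is a discrete form of the classical $\sqrt n$ bound. The table summarizes the slacks.

| Setting | AP2, identity map | Best 1-Euclidean projection |
|---|---|---|
| Pruning, bounded number of bits | $\sqrt n$ | $\Theta(n^{2/5})$ |
| Pruning, random Gaussian layer | $\Theta(\sqrt n)$ | $\Theta(n^{2/5})$ |
| Pruning, arbitrary real layers | $\sqrt n$ | between $\Omega(n^{2/5})$ and $\sqrt n$ |
| Pruning, class logits | $\sqrt n$ | $\Theta(n^{1/4})$ |
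| Arbitrary weight changes | $\sqrt n$ | $\Theta(\sqrt n)$ |

The middle column follows by comparing the removal of one entry with the removal of a diagonal. For a Gaussian layer, use the $\Theta(n)$ diagonal entries that lie in $[1,2]$.

## 6 Conclusion

A latent space can explain pruning better than the Euclidean distance between the weights, but changing the covariance or passing to Student-t tails does not achieve this. The gain comes from a nonlinear center that uses the fact that pruning only deletes. For quantized and Gaussian layers, it lowers the slack from $n^{1/2}$ to $n^{2/5}$, and no $O(1)$-Euclidean projection lowers it further.

**Going ahead**, the case of arbitrary real layers remains open. Their weights may cluster at many different magnitudes. Our lower bound applies to them, but our upper bound does not.

## A Proofs

### A.1 Proof of Lemma 2.4

(a) Change coordinates so that the scale matrix is the identity, and let $x$ be the difference of the centers. In the Gaussian case, $KL=\|x\|_2^2/2$. For a standard Student-t vector $Z\in\mathbb R^d$ with $\nu$ degrees of freedom,
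$$KL=\tfrac{\nu+d}{2}\,\mathbb E\big[\log(1+\|Z+x\|_2^2/\nu)-\log(1+\|Z\|_2^2/\nu)\big],$$
and both logarithms are integrable. Write $Z=\sigma Z_0$, with $Z_0$ standard Gaussian and $\sigma>0$ independent of it. We have the identities
$$\log(1+y)=\int_0^\infty(1-e^{-ty})\frac{e^{-t}}{t}\,dt,\qquad
\mathbb E_{Z_0}e^{-a\|\sigma Z_0+x\|_2^2}=\frac{e^{-a\|x\|_2^2/(1+2a\sigma^2)}}{(1+2a\sigma^2)^{d/2}} .$$
They express $KL$ as a nonnegative mixture of functions $1-e^{-a'\|x\|_2^2}$. Such a mixture is increasing in $\|x\|_2$, and it is a squared Hilbert distance by [2].

(b) For $y\ge0$,
$$(y-1)^2\le2y^2\log y-y^2+1\le\big(2+2(\log y)_+\big)(y-1)^2 .\tag{5}$$
The left inequality follows from $y\log y\ge y-1$. Let $h$ be the right side minus the middle, so that $h(1)=h'(1)=0$. On $(0,1)$ we have $h'=4(y-1-y\log y)\le0$. On $(1,\infty)$ we have $h''=6-4/y-2/y^2\ge0$. Hence $h\ge0$.

Put $y^2=dP_\omega/dP_{\widetilde\omega}$ and integrate (5) against $P_{\widetilde\omega}$. This gives $d_H^2\le KL\le(2+\Lambda)d_H^2$, where $d_H^2=\int(\sqrt{dP_\omega}-\sqrt{dP_{\widetilde\omega}})^2$ is a squared Hilbert distance. ∎

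### A.2 Proof of Lemma 2.6

Condition (2) is automatic for $s\ge1$. For an integer matrix, $N_s=0$ when $s<1$.

For a Gaussian matrix, the entries of $N_s$ are independent Bernoulli variables with mean at most $s$. Let $E=N_s-\mathbb EN_s$. For unit vectors $u,v$, Hoeffding's inequality gives $\Pr(u^TEv>2\sqrt n)\le e^{-8n}$. The sphere has a $1/4$-net of size at most $9^n$, and $\|E\|$ is at most twice the maximum of $u^TEv$ over pairs from this net. So $\|E\|\le4\sqrt n$, which implies (2), except with probability $81^ne^{-8n}\le e^{-3n}$.

Take a union bound over $s=2^{-1},\dots,2^{-n}$. For all smaller $s$ we have $N_s=0$, except with probability at most $n^22^{-n}$. Finally, the Frobenius norm is at most $2n$ with probability tending to one. ∎

### A.3 Proof of Lemma 3.1

Let $B=\omega-\widetilde\omega$, and assume that $\Delta>0$. The matrix $B$ is a masked copy of $\omega$, so it satisfies (2). By (3), $R=\|\rho(B)\|_2$. Each coordinate of $\rho(B)$ is at most $\Delta^2$, which proves the first inequality.

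Let $u,v$ be the coordinatewise absolute values of a top singular pair of $B$. Then
$$\Delta\le\sum_{i,j}u_iv_j|B_{ij}|.$$
Put $\mu_{ij}=\min(u_i,v_j)$, so that $\mu_{ij}^2\le u_iv_j$. Fix $\theta,t>0$ and split the nonzero entries into three sets.

*Entries with $|B_{ij}|\ge\theta\mu_{ij}$.* Here $u_iv_j|B_{ij}|\le(u_i+v_j)B_{ij}^2/\theta$. By Cauchy–Schwarz, these entries contribute at most $\sqrt2R/\theta$.

*Entries with $t<|B_{ij}|<\theta\mu_{ij}$.* Here $|B_{ij}|\le B_{ij}^2/t\le\theta^2u_iv_j/t$. They contribute at most $\theta^2/t$.

*Entries with $|B_{ij}|\le t$ and $|B_{ij}|<\theta\mu_{ij}$.* Group them by the power of two $s$ for which $s/2<|B_{ij}|\le s$. In the group of $s$ we have $s<2t$ and $\mu_{ij}>s/(2\theta)$. Let $u^s,v^s$ retain only the coordinates larger than $s/(2\theta)$. By (2), the group contributes at most
$$s\,(u^s)^TN_s(B)\,v^s\le s^2\|u^s\|_1\|v^s\|_1+4s\sqrt n .$$
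The last terms sum to at most $16t\sqrt n$. The first terms sum to at most
$$\sum_{i,j}u_iv_j\sum_{s<2\theta\mu_{ij}}s^2\le\frac{16}{3}\theta^2\sum_{i,j}u_i^2v_j^2\le6\theta^2 .$$

With $M=6+1/t$, the three bounds give
$$\Delta\le\sqrt2R/\theta+M\theta^2+16t\sqrt n .$$
Choose $t=\Delta/(32\sqrt n)$ and $\theta^2=\Delta/(4M)$. Then $\Delta/4\le\sqrt2R/\theta$, so $\Delta^3\le128MR^2$. Multiplying by $\Delta$ gives the second inequality. ∎

### A.4 Proof of Lemma 3.2

Let $E=S_\tau(\omega)-S_\tau(\widetilde\omega)$. Thresholding moves a matrix by at most $\tau$ in spectral norm, so $\|E\|_F\ge\|E\|\ge\Delta-2\tau$.

Each layer has at most $\Gamma^2n^2/\tau^2$ singular values above $\tau$, so $\operatorname{rank}E\le2\Gamma^2n^2/\tau^2$. Proximal maps are firmly nonexpansive. Therefore
$$\|E\|_F^2\le\langle E,\omega-\widetilde\omega\rangle\le\|E\|_*\,\Delta\le\sqrt{\operatorname{rank}E}\;\|E\|_F\,\Delta ,$$
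which gives the upper bound. ∎

### A.5 Proof of Theorem 3.3

Use the Gaussian projection of Section 2 with
$$f(\omega)=\big(\sqrt{85}\,\tau^{1/4}J(\rho(\omega)),\ 2S_\tau(\omega)\big).$$
Its divergence is (4).

If $\Delta\ge4\tau$, Lemma 3.2 shows that the second term of (4) is at least $4(\Delta-2\tau)^2\ge\Delta^2$. If $\Delta\le4\tau$, Lemma 3.1 and $\tau\ge\sqrt n$ give $\Delta^4\le7168\,\tau R^2\le85^2\tau R^2$, so the first term is at least $\Delta^2$.

The upper bounds in the two lemmas give
$$KL\le\big(85\sqrt{2n\tau}+8\Gamma^2n^2/\tau^2\big)\Delta^2=(85\sqrt2+8)\,\Gamma^{2/5}n^{4/5}\Delta^2,$$
and $85\sqrt2+8<144$. ∎

### A.6 Proof of Lemma 3.4

**The layer.** Put $q=r^2$. Label the $2q$ rows of a Sylvester–Hadamard matrix of order $2q$ as $h_a$ and $w_c$, with $a,c\in\mathbb Z_q$. They are orthogonal sign vectors of length $\sqrt2\,r$. Note that $(w_c+h_a)/2$ is a masked copy of $w_c$.

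Index $r^5$ rows by $(a,c,i)\in\mathbb Z_q\times\mathbb Z_q\times\mathbb Z_r$. Divide $2r^5$ columns into *chunks* of $2q$ columns each, indexed by $(b,j)\in\mathbb Z_q\times\mathbb Z_r$. Row $(a,c,i)$ of $W$ equals $w_c$ on every chunk. Outside this $r^5\times2r^5$ submatrix, $W$ equals 1 and every $\omega(z)$ equals 0.

*Block* $(a,b)$ consists of the rows $(a,\cdot,\cdot)$ and the chunks $(b,\cdot)$. It has size $r^3\times2r^3$.

**The masks.** Define $\ell:\mathbb Z_{4r}\to\{0,\dots,r\}$ by
$$\ell(x)=\begin{cases}r,&0\le x<r,\\ 2r-x,&r\le x<2r,\\ 0,&2r\le x<3r,\\ x-3r,&3r\le x<4r.\end{cases}$$
Then $|\ell(x+1)-\ell(x)|\le1$ and $\ell(x+2r)=r-\ell(x)$.

An element $z\in\mathbb G=\mathbb Z_{4r}^{q^2+q^3}$ has, for each block $(a,b)$, one coordinate $x_{ab}$ and $q$ coordinates $y_{abc}$. Let $p(i,j)\in\{1,\dots,r\}$ be congruent to $i+j$ modulo $r$. On row $(a,c,i)$ and chunk $(b,j)$, set
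$$\omega(z)=\begin{cases}(w_c+h_a)/2,&p(i,j)\le\ell(y_{abc}),\\ w_c,&\ell(y_{abc})<p(i,j)\le\ell(x_{ab}),\\ 0,&\text{otherwise.}\end{cases}$$

**The shifts.**

- $\zeta_0$ chooses a uniform block and adds $2r$ to all of its coordinates.
- $\zeta_1$ chooses a uniform $d\in\mathbb Z_q$ and selects the coordinates $x_{a,a+d}$ for all $a$.
- $\zeta_2$ chooses independent uniform permutations $\alpha,\beta$ of $\mathbb Z_q$ and selects the coordinates $y_{a,b,\alpha(a)+\beta(b)}$ for all $a,b$.

Both $\zeta_1$ and $\zeta_2$ add an independent uniform element of $\{0,1\}$ to each selected coordinate.

**Property (i).** Under either shift, each row depends on exactly one selected coordinate, and the level $\ell$ of that coordinate changes by at most one. If it changes between $p-1$ and $p$, only the chunk with $p(i,j)=p$ can change in that row. In particular, two changed rows that share both the selected coordinate and the changed chunk have the same index $i$.

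Under $\zeta_1$, each change is $\pm w_c$. Two distinct rows that change in the same chunk $(b,j)$ have the same $a=b-d$ and hence the same $i$, so their indices $c$ differ. The nonzero rows of the difference are therefore orthogonal, and its spectral norm is at most $\sqrt2\,r$.

Under $\zeta_2$, each change is $(\pm w_c\pm h_a)/2$. Write the difference accordingly as $(B_w+B_h)/2$. Consider two distinct rows that change in the same chunk $(b,j)$. If they had the same $a$, they would have the same $c=\alpha(a)+\beta(b)$ and the same $i$, which is impossible. So their indices $a$ differ, and since $\alpha$ is injective, their indices $c$ differ too. Thus each of $B_w$ and $B_h$ has orthogonal rows, and the difference again has norm at most $\sqrt2\,r$.

In every row, one of the two versions is a masked copy of the other. Taking the sparser version in each row gives a common masked copy. Its difference from either layer is, up to sign, the full difference with some rows set to zero. This proves (i).

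**Property (ii).** Let $(a,b)$ be the chosen block. Let $\mathcal E$ be the event that $0\le x_{ab}<r$ and that at least $q/2$ of the coordinates $y_{abc}$ lie in $[0,r)\cup[2r,3r)$. Then $\Pr(\mathcal E)\ge\frac14\cdot\frac12$.

On $\mathcal E$, the level $\ell(x_{ab})$ falls from $r$ to 0. Before the shift, each chunk of the block is $w_c$ or $(w_c+h_a)/2$. Afterwards it is $(w_c+h_a)/2$ or 0. Hence the two layers form a pruning pair.

Let $B$ be their difference. Let $v$ equal $h_a$ on the chunks $(b,\cdot)$ and 0 elsewhere, so that $\|v\|_2^2=2qr$. Row $(a,c,i)$ of $\omega(z)$ has inner product $q\,\ell(y_{abc})$ with $v$. On $\mathcal E$, at least $qr/2$ coordinates of $Bv$ therefore equal $\pm qr$, and
$$\|B\|^2\ge\frac{(qr/2)(qr)^2}{2qr}=\frac{r^6}{4}.$$
This proves (ii). ∎

### A.7 Proof of Lemma 3.5

Let $\chi_k(z)=\exp(2\pi\mathrm i\langle k,z\rangle/(4r))$ for $k\in\mathbb G$. Parseval's identity gives
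$$\mathcal D(\zeta)=2\sum_k\|\widehat\Phi(k)\|_2^2\,\gamma_k(\zeta),\qquad\gamma_k(\zeta)=1-\operatorname{Re}\mathbb E\chi_k(\zeta).\tag{6}$$
It suffices to prove the inequality for each $\gamma_k$.

Fix $k$. Let $n_1$ be the number of blocks in which the $x$-coordinate of $k$ is nonzero. Let $n_2$ be the number of blocks in which some $y$-coordinate of $k$ is nonzero. If $\zeta_0$ chooses a block of neither kind, then $\chi_k(\zeta_0)=1$. Hence
$$\gamma_k(\zeta_0)\le2(n_1+n_2)/q^2.\tag{7}$$

Mark the $n_1$ nonzero $x$-coordinates, and one nonzero $y$-coordinate in each of the $n_2$ blocks. For $\nu=1,2$, let $H_\nu$ be the number of marked coordinates selected by $\zeta_\nu$. Put $\delta=1/(4q)$.

Conditionally on the selection, $\mathbb E\chi_k(\zeta_\nu)$ is a product over the selected coordinates. Each factor has modulus at most 1, and each marked coordinate contributes a factor of modulus at most $\cos(\pi/(4r))\le1-\delta$. Thus
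$$\gamma_k(\zeta_\nu)\ge1-\mathbb E(1-\delta)^{H_\nu}\ge\delta\,\mathbb EH_\nu-\tfrac12\delta^2\,\mathbb E[H_\nu(H_\nu-1)].\tag{8}$$

Each coordinate of the relevant kind is selected with probability $1/q$, so $\mathbb EH_\nu=n_\nu/q$. We claim that
$$\mathbb E[H_\nu(H_\nu-1)]\le2q\,\mathbb EH_\nu .$$
For $\nu=1$ this holds because $H_1\le q$.

For $\nu=2$, consider marked coordinates in distinct blocks $(a,b)$ and $(a',b')$. If $a\ne a'$, condition on $\beta$. Selecting both coordinates then prescribes $\alpha(a)$ and $\alpha(a')$, which has probability at most $1/(q(q-1))$. If $a=a'$, then $b\ne b'$, and conditioning on $\alpha$ gives the same bound. Since $n_2\le q^2$, we obtain
$$\mathbb E[H_2(H_2-1)]\le\frac{n_2^2}{q(q-1)}\le2n_2,$$
as claimed.

Now (8) gives
$$\gamma_k(\zeta_\nu)\ge\delta(1-\delta q)\frac{n_\nu}{q}=\frac{3n_\nu}{16q^2}.$$
Comparing with (7) completes the proof. ∎

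### A.8 Proof of Theorem 3.6

Let $r$ be the largest power of two with $2r^5\le n$. Then $r\ge2$ and $r>(n/64)^{1/5}$. Take $W$ from Lemma 3.4 and $f$ from Definition 2.3, and put $\Phi(z)=f(\omega(z))$.

Among the pruning pairs in $\mathcal M(W)$ with $0<\Delta\le\sqrt2\,r$, let $\pi_1$ have the largest divergence. Lemma 3.4(i) and the triangle inequality give $\mathcal D(\zeta_1),\mathcal D(\zeta_2)\le4\,KL(\pi_1)$. Lemma 3.5 then gives $\mathcal D(\zeta_0)\le\frac{256}{3}KL(\pi_1)$.

By Lemma 3.4(ii), some pruning pair $\pi_2$ with $\Delta(\pi_2)\ge r^3/2$ has squared $f$-distance at most $8\mathcal D(\zeta_0)$. Hence $KL(\pi_2)\le700\,\kappa\,KL(\pi_1)$. Moreover,
$$\frac{\Delta(\pi_2)}{\Delta(\pi_1)}\ge\frac{r^2}{2\sqrt2}\ge\frac{n^{2/5}}{15}.$$
Finally, (1) implies $\Delta(\pi_2)\le\sqrt{700\kappa}\,K\Delta(\pi_1)$, and $15\sqrt{700}<400$. ∎

### A.9 Proof of Theorem 3.7

Take $r$ and $W$ as in A.8, and put $\xi_{ij}=(W_{ij}G_{ij})_+$. These variables are independent and sub-Gaussian, with mean $\bar\xi=(2\pi)^{-1/2}$. The matrix $W\odot\xi$ keeps exactly those entries of $G$ whose signs agree with $W$. Thus $\omega\mapsto\omega\odot\xi$ maps $\mathcal M(W)$ into $\mathcal M(G)$ and preserves pruning pairs.

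Let $B$ be a random matrix with entries in $\{0,\pm1\}$, independent of $G$, whose rows and columns have length at most $\sigma$. Assume that $\sigma\ge\sqrt{\log n}$, and put
$$V(G)=\big(\mathbb E_B\|B\odot\xi-\bar\xi B\|^2\big)^{1/2}.$$
For fixed $B$, the norm inside is a 1-Lipschitz function of $G$ with respect to the Frobenius norm. Its mean is $O(\sigma)$ by [4], and its variance is at most 1 by the Gaussian Poincaré inequality. So $\mathbb EV^2=O(\sigma^2)$. The function $V$ is also 1-Lipschitz, so its variance is at most 1. By Chebyshev's inequality, $V=O(\sigma)$ with probability at least $1-\sigma^{-2}$.

Apply this estimate to five random matrices. Four are the differences from the common masked copies in Lemma 3.4(i), for which $\sigma=\sqrt2\,r$. The fifth is $\mathbf 1_{\mathcal E}\,(\omega(z)-\omega(z+\zeta_0))$, for which $\sigma=\sqrt2\,r^{3/2}$. With probability tending to one, all five estimates hold. This event does not depend on the projection. Fix $G$ in it.

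Suppose that a $\kappa$-Euclidean projection on $\mathcal M(G)$ satisfies (1). After multiplying $f$ by the constant $C$ in (1), every pruning pair satisfies
$$\Delta/\sqrt\kappa\le\|f(\omega)-f(\widetilde\omega)\|_2\le K\Delta .\tag{9}$$
Put $\Phi(z)=f(\omega(z)\odot\xi)$. The five estimates, (9) and Minkowski's inequality give
$$\sqrt{\mathcal D(\zeta_\nu)}=O(Kr)\quad(\nu=1,2),\qquad
\sqrt{\kappa\,\mathcal D(\zeta_0)}\ge\frac{\bar\xi\,r^3}{2\sqrt8}-O(r^{3/2}).$$
Lemma 3.5 now yields $K\sqrt\kappa=\Omega(r^2)=\Omega(n^{2/5})$. ∎

### A.10 Proof of Proposition 5.1

By Lemma 2.4(a), $KL(B,0)$ is an increasing function of a positive semidefinite quadratic form $\mathcal Q(B)$. Let $B_1$ be a uniform signed permutation matrix. Let $B_2$ have independent uniform signs in one uniform row and zeros elsewhere. Then
$$\mathbb E\mathcal Q(B_1)=\mathbb E\mathcal Q(B_2)=\operatorname{tr}(\mathcal Q)/n.$$
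So some realizations satisfy $\mathcal Q(B_2)\le\mathcal Q(B_1)$. For these,
$$\sqrt n=\|B_2\|\le g(KL(B_2,0))\le g(KL(B_1,0))\le K\|B_1\|=K.\qquad∎$$

### A.11 Proof of Proposition 5.2

(a) For the upper bound, apply $J$ to the row energies alone. By (3), $KL$ is the Euclidean norm of a nonnegative vector in $\mathbb R^n$ whose largest coordinate is $\Delta_{\rm row}^2$. Hence $\Delta_{\rm row}^2\le KL\le\sqrt n\,\Delta_{\rm row}^2$.

For the lower bound, put $r=\lfloor\sqrt n\rfloor$ and $q=r^2$. For $z\in\mathbb Z_{4r}^q$, let row $a\le q$ of $\omega(z)$ begin with $\ell(z_a)$ ones, and let all other entries be zero. Let $\zeta_0$ add $2r$ to a uniform coordinate. Let $\zeta_1$ add independent uniform bits to all coordinates.

If $k$ has $N$ nonzero coordinates, then $\gamma_k(\zeta_0)\le2N/q$. The argument for (8), with $H=N\le q$, gives $\gamma_k(\zeta_1)\ge3N/(16q)$. Normalize $f$ as in (9), with $\Delta_{\rm row}$ in place of $\Delta$, and put $\Phi(z)=f(\omega(z))$.

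With probability at least $1/4$, the shift $\zeta_0$ is a pruning with $\Delta_{\rm row}^2=r$. Under $\zeta_1$, both layers are within $\Delta_{\rm row}\le1$ of a common masked copy. Therefore
$$\frac r{4\kappa}\le\mathcal D(\zeta_0)\le\frac{32}{3}\mathcal D(\zeta_1)\le\frac{128}{3}K^2 .$$

(b) Identify the sign matrices with $\mathbb Z_2^{n\times n}$. Let $\zeta_0$ flip a uniform row, so that $\Delta=2\sqrt n$. Let $\zeta_1$ choose a uniform permutation and flip each of its $n$ entries independently with probability $1/2$, so that $\Delta\le2$.

If the support of a character meets $N$ rows, then $\gamma(\zeta_0)\le2N/n$. The quantity $\gamma(\zeta_1)$ is the probability that the permutation meets the support. Marking one support entry in each of the $N$ rows gives
$$\gamma(\zeta_1)\ge\frac Nn-\binom N2\frac1{n(n-1)}\ge\frac N{2n}.$$
Take $\Phi=f$, normalized as in (9). By (6),
$$4n/\kappa\le\mathcal D(\zeta_0)\le4\mathcal D(\zeta_1)\le16K^2.\qquad∎$$
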